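# Outlier-Robust Training: A Corrected Convergence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Down-weighting samples with large loss is a common defense against outliers. The main theorem of Talak, Georgiou, Shi and Carlone (2025) states that their Adaptive Alternation Algorithm (AAA) reaches any prescribed neighborhood of the outlier-free optimal value under arbitrary outliers. We first show that this theorem is false as stated, so it cannot be proved at full strength. Secondly, we prove its conclusion, with its exact step size, under two further hypotheses that the original argument uses implicitly. Neither can be dropped. Thirdly, for arbitrary outliers we prove the conclusion up to an additive error whose constant is optimal within a factor of four. The convergence proof consists of one lemma and one descent step, and it treats all weighting rules at once.

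## 1 Introduction

Small steps average out noise. They do not remove an error that always points the same way. This matters when a model is trained by solving

$$\underset{w\in\mathbb R^d}{\text{Minimize}}\quad \frac1n\sum_{i=1}^n f_i(w), \tag{1}$$

and some of the losses $f_i\ge 0$ come from corrupted samples.

Talak et al. (2025) approach this problem by multiplying each stochastic gradient by a weight derived from a robust loss kernel. Their main result is Theorem 19, *Convergence Region of* $\mathrm{AAA}_1$. It asserts that a step size of order $\epsilon$ brings the expected outlier-free loss within $\epsilon$ of its minimum, as long as the weighted outlier gradients stay bounded. Their Theorems 18 and 22 make similar assertions for stochastic gradient descent (SGD) and for the variant $\mathrm{AAA}_T$. The argument runs through four preliminary lemmas and a separate proof for each algorithm.

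Bounded outlier gradients can still be biased, and the assertions fail for this reason. We therefore correct the statement before simplifying its proof.

### 1.1 Contribution

1. We disprove the theorem as stated, for every positive fraction of outliers (Proposition 4). We also exhibit a second, independent obstruction (Proposition 5).
2. We show that the original hypotheses force all outlier-free losses to be minimized simultaneously (Lemma 6). This removes the two constants $\Delta$ and $\zeta$ from the analysis, and with them the parameter update rule.
3. We prove a corrected theorem from a single descent step (Theorem 7). It gives the original conclusion when the outlier bias does not oppose descent too strongly, and an explicit error floor otherwise.

### 1.2 Organization

Section 2 recalls the algorithm, and Section 3 states the claim under study. Section 4 contains the results. Section 5 places them in the literature, and Section 6 concludes. The appendices give complete proofs, which rely on no earlier convergence result.

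## 2 Background

### 2.1 Robust Loss Kernels

A robust loss kernel is a concave function $\sigma$ on $[0,\infty)$ whose derivative decreases from $1$ to $0$. An example is the Geman–McClure kernel $\sigma_c(r)=cr/(c+r)$, with parameter $c>0$.

For differentiable and strictly concave $\sigma$, put $\Phi_\sigma(u)=\sigma(s)-us$ when $u=\sigma'(s)$, and extend to $u\in\{0,1\}$ by limits. A concave function lies below its tangents, so

$$ur+\Phi_\sigma(u)=\sigma(s)+\sigma'(s)(r-s)\ge\sigma(r),$$

with equality at $u=\sigma'(r)$. Summing over $r=f_i(w)$ gives the modified Black–Rangarajan duality of Talak et al. and identifies the optimal weights as $\sigma'(f_i(w))$. This argument is classical in half-quadratic minimization (Geman and Reynolds, 1992; Black and Rangarajan, 1996; Charbonnier et al., 1997).

### 2.2 Adaptive Alternation Algorithm

All algorithms considered here have the form

$$w_{t+1}=w_t-\eta\,u_{i_t,t}\nabla f_{i_t}(w_t). \tag{2}$$

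The point $w_0$ is fixed, the indices $i_t$ are independent and uniform on $\{1,\dots,n\}$, and the weights $u_{1,t},\dots,u_{n,t}$ are determined by $i_0,\dots,i_{t-1}$.

- SGD takes $u_{i,t}=1$.
- $\mathrm{AAA}_1$ takes $u_{i,t}=\sigma'_{c_t}(f_i(w_t))$, with $c_t$ chosen so that the weights have a prescribed mean $\zeta$.
- $\mathrm{AAA}_T$ recomputes these weights once every $T$ steps.

## 3 Problem Statement

Let $O$ be the set of outliers, $n_O=|O|$, and $\lambda=n_O/n$. Let $f_{i,I}$ be the outlier-free loss of sample $i$, and put $f_I=\frac1n\sum_i f_{i,I}$. Write

$$\nabla f_i=\nabla f_{i,I}+h_i,\qquad h_i=0\ \text{ for } i\notin O.$$

A star denotes an infimum over $\mathbb R^d$, and $\mathbb E_i$ denotes the average over $i$. The quantity to be bounded is

$$\delta_t=\mathbb E[f_I(w_t)-f_I^*].$$

A continuously differentiable function $f$ is *$L$-smooth* if $f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac L2\|y-x\|^2$ for all $x,y$. It is *$\mu$-Polyak–Łojasiewicz* ($\mu$-PL) if $f^*$ is finite and $\|\nabla f\|^2\ge2\mu(f-f^*)$. Choosing $y=x-\nabla f(x)/L$ shows that an $L$-smooth function satisfies

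$$\|\nabla f\|^2\le 2L(f-f^*). \tag{3}$$

We take $0<\mu\le L$, since by (3) only constant functions have both properties when $\mu>L$.

**Assumption 1 (Outlier-Free Losses).** Each $f_{i,I}$ is $L$-smooth and $\mu$-PL. The gradients are *aligned*: $\nabla f_{i,I}(w)^\top\nabla f_I(w)\ge0$ for all $i$ and $w$.

**Assumption 2 (Region of the Iterates).** There are $\beta,M>0$ such that, along every run and for every $t$, all weights lie in $[\beta,1]$ and

$$\frac1{n_O}\sum_{i\in O}u_{i,t}^2\|h_i(w_t)\|^2\le M,\qquad \|h_i(w_t)\|\ge\|\nabla f_{i,I}(w_t)\|\ \text{ for } i\in O.$$

The last inequality is the *low signal-to-outlier* condition. With $\Delta=\mathbb E_i[f_I^*-f_{i,I}^*]\ge 0$, the statement in question is the following.

**Claim 3 (Talak et al., 2025, Theorem 19).** *Under Assumptions 1 and 2, $\mathrm{AAA}_1$ satisfies $\delta_t<\epsilon$ for all large $t$ whenever*

$$0<\eta<\frac{\mu\beta}{L}\min\left\{\frac1L,\ \frac{\epsilon}{3\lambda M+2L\Delta\zeta}\right\}. \tag{4}$$

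The original also requires $\|h_i\|\ge1$ for outliers and a strict inequality in the bound by $M$. It prints the lower bound on the weights as $\sigma_c(f_i(w))\ge\beta$, whereas its proof uses $\sigma_c'(f_i(w))\ge\beta$. Both counterexamples below satisfy all of these conditions.

## 4 Theoretical Analysis

We first determine what must be added to Claim 3 (Section 4.1). We then bound the outlier-free gradients (Section 4.2) and state the corrected theorem (Section 4.3).

### 4.1 Two Missing Assumptions

Define the *outlier bias* at step $t$ by

$$b_t=\mathbb E_i[u_{i,t}h_i(w_t)].$$

Claim 3 places no condition on the direction of $b_t$.

**Proposition 4 (Failure Due to Bias).** *Fix $\zeta\in(0,1)$ and any outlier fraction $\lambda>0$. There is a one-dimensional problem with convex losses on which $\mathrm{AAA}_1$ with the Geman–McClure kernel has the following properties for every $\eta\in(0,\frac12]$. Assumptions 1 and 2 hold with $L=\mu=1$, $\beta=\zeta/4$ and $M=5$, the function $f_I$ is $1$-PL, and*

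$$\delta_t\ge\lambda^2/18\quad\text{for all }t.$$

*Hence Claim 3 fails for every $\epsilon\le\lambda^2/18$ and every step size allowed by (4).*

The error lies in the proof of Lemma 27 of Talak et al., on which their weighted Lemma 28 is modeled. That proof reaches the lower bound

$$\mathbb E_i[\nabla f_i^\top\nabla f_I]\ge 2\mu(f_I-f_I^*)-\mathbb E_i\|h_i\|\cdot\|\nabla f_I\|$$

and then discards the negative term.

The original argument also takes an average of $\mu$-PL functions to be $\mu$-PL. This is false in general (see Fang et al., 2025, Appendix F.1). It affects Claim 3 even when the bias helps descent.

**Proposition 5 (Failure Due to Averaging).** *There is a problem satisfying all hypotheses of Claim 3 for which $b_t^\top\nabla f_I(w_t)>0$ and $\delta_t>2\epsilon$ for every $t$.*

Both propositions are proved in Appendix A.

### 4.2 Second Moment of the Outlier-Free Gradients

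The term $2L\Delta\zeta$ in (4) couples the weights to the spread of the outlier-free losses. Under Assumption 1 this term is always zero.

**Lemma 6 (Alignment Implies Interpolation).** *Under Assumption 1, $\Delta=0$. Consequently,*

$$\mathbb E_i\|\nabla f_{i,I}(w)\|^2\le2L\,(f_I(w)-f_I^*)\quad\text{for all }w. \tag{5}$$

Appendix B proves the lemma. The kernel and the rule for choosing $c_t$ play no further role.

### 4.3 Convergence to the Outlier-Free Optimum

**Theorem 7 (Convergence of Weighted SGD).** *Let Assumptions 1 and 2 hold for an iteration of the form (2), and let $f_I$ be $\mu$-PL. Suppose that*

$$0<\eta<\frac{\mu\beta}{L}\min\left\{\frac1L,\ \frac{\epsilon}{3\lambda M}\right\},$$

*which by Lemma 6 is exactly condition (4).*

*(i) If, along every run and for every $t$,*

$$b_t^\top\nabla f_I(w_t)\ge-\frac\beta4\|\nabla f_I(w_t)\|^2, \tag{6}$$

*then $\delta_t<\epsilon$ for all large $t$.*

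*(ii) For arbitrary outliers, and for all large $t$,*

$$\delta_t<\epsilon+\frac{2\lambda^2M}{\mu\beta^2}.$$

Appendix C proves the theorem and shows that the initial error decays like $(1-\eta\mu\beta/2)^t$. Since the weights may depend on the whole past, the theorem covers $\mathrm{AAA}_1$ and $\mathrm{AAA}_T$ together.

**Remark 8 (Relation to the Original Claim).** Part (i) is Claim 3 with two added hypotheses. Proposition 4 shows that (6) cannot be deleted, and Proposition 5 shows that the PL property of $f_I$ cannot be deleted. Condition (6) is weaker than $b_t^\top\nabla f_I(w_t)\ge0$, the condition under which the bias term can simply be discarded.

**Remark 9 (Size of the Error Floor).** The constant $2$ in part (ii) cannot be lowered below $\frac12$. Take $f_{i,I}(w)=w^2/2$, outlier losses $(w-1)^2/2$, all weights equal to $\beta$, and $w_0=1$. The iterates stay in $[0,1]$, and the hypotheses hold with $L=\mu=1$ and $M=\beta^2$. Since $\mathbb E w_{t+1}-\lambda=(1-\eta\beta)(\mathbb E w_t-\lambda)$, Jensen's inequality gives $\delta_t\ge\lambda^2/2=\lambda^2M/(2\mu\beta^2)$ for all $t$.

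**Remark 10 (Weaker Hypotheses).** The same proof gives two variants, checked at the end of Appendix C.

(a) If alignment holds only at the iterates, Theorem 7 holds under (4) with $\zeta$ replaced by $1$. For SGD, with $\beta=1$, this variant needs no alignment at all. It corrects Theorem 18 of Talak et al. and keeps its step size.

(b) If $b_t^\top\nabla f_I(w_t)\ge0$ throughout, part (i) holds without the low signal-to-outlier condition.

## 5 Related Work

### 5.1 Convergence of Outlier-Robust Training

The setting, the algorithm and the step size (4) come from Talak et al. (2025), as does the use of the low signal-to-outlier condition to bound a cross term. We know of no other argument for Claim 3 and of no earlier correction. Shen and Sanghavi (2019) and Shah et al. (2020) analyze training on samples of low loss. Haddock et al. (2026) prove linear convergence of quantile-based loss filtering under convexity assumptions and a condition limiting the influence of accepted outliers. *These analyses exploit a particular selection rule, while Theorem 7 applies to any weights satisfying Assumption 2.*

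### 5.2 Stochastic Gradient Descent with Biased Gradients

Combining the smoothness inequality with the PL inequality goes back to Polyak (1963). Karimi et al. (2016) and Garrigos and Gower (2023) treat the stochastic case. Ajalloeian and Stich (2020) show that biased gradients produce an unavoidable error floor, which vanishes when the bias is small relative to the gradient. Proposition 4, condition (6) and Remark 9 adapt these ideas to the present setting. Our estimates (7) and (8) are an instance of the Biased ABC condition of Demidovich et al. (2023). *The descent recursion is standard, and we claim no novelty for it.*

### 5.3 Interpolation and Gradient Alignment

Inequality (5) is the weak growth condition of Vaswani et al. (2019), who derive it from interpolation. Bassily et al. (2018) analyze SGD under interpolation and the PL inequality with step size $\mu/L^2$. Sankararaman et al. (2020) study PL components under lower bounds on the pairwise inner products of their gradients. *Lemma 6 deduces interpolation from alignment with the mean gradient alone, an implication we have not seen elsewhere.*

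## 6 Conclusion

The convergence theorem for AAA does not hold as stated. Its conclusion and step size are valid once the outlier-free objective is PL and the bias satisfies (6). Without (6), an error of order $\lambda^2M/(\mu\beta^2)$ can remain. Both bounds follow from one descent step, because alignment already implies interpolation. The modified duality and the experiments of Talak et al. are unaffected.

## Appendix A. Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Take $w_0=1$ and

$$f_{i,I}(w)=1+\tfrac12w^2\ \text{ for all } i,\qquad f_i(w)=1+\max\{1-w,0\}^2\ \text{ for } i\in O.$$

Assumption 1 holds with $L=\mu=1$, and $f_I$ is $1$-PL. For an outlier, $h_i(w)=w-2$ if $w\le1$ and $h_i(w)=-w$ if $w\ge1$. Thus $|h_i(w)|\ge\max\{1,|w|\}$ on the whole line.

*The hypotheses on the iterates hold.* The mean of the weights $\sigma_c'(f_i(w))=c^2/(c+f_i(w))^2$ increases continuously from $0$ to $1$ with $c$, so $c_t$ is well defined. An inlier step with weight $u$ maps $w\in[0,1]$ to $(1-\eta u)w$, and an outlier step maps it to $w+2\eta u(1-w)$. As $\eta\le\frac12$ and $u\le 1$, all iterates stay in $[0,1]$.

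On this interval $h_i^2\le4<M$, and all losses lie in $[1,2]$. For any $c$, the values of $\sigma_c'$ on $[1,2]$ are within a factor $4$ of one another. Some weight is at least the mean $\zeta$, so

$$\sigma_{c_t}(r)\ge\sigma_{c_t}'(r)\ge\zeta/4=\beta\qquad\text{for all }r\in[1,2].$$

*The conclusion fails.* The inlier weights sum to at most $n\zeta$, and the outlier weights sum to at least $n\lambda\zeta/4$. Therefore

$$\mathbb E[w_{t+1}\mid i_0,\dots,i_{t-1}]\ \ge\ w_t-\eta\zeta w_t+\tfrac12\eta\zeta\lambda(1-w_t)\ \ge\ \left(1-\tfrac32\eta\zeta\right)w_t+\tfrac32\eta\zeta\cdot\tfrac\lambda3.$$

By induction $\mathbb E w_t\ge\lambda/3$, and hence $\delta_t=\frac12\mathbb E w_t^2\ge\lambda^2/18$. Finally, (4) forces $\eta<\beta<\frac14$, so every allowed step size is covered. ∎

The computation applies unchanged to stale weights and to unit weights (with $\zeta=1$). It therefore also refutes Theorems 22 and 18 of Talak et al. If one requires $c_t\le1$, as their parameter update does, it suffices to take $\zeta\le\frac19$.

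Here $f_{i,I}$ is the loss before corruption, as in their Appendix E. Their Section 3 instead sets $f_{i,I}=0$ on outliers, and Theorem 7 allows either convention. Under the second, the example has the same iterates and gives $\delta_t\ge(1-\lambda)\lambda^2/18$. It then satisfies every hypothesis of their theorem except $\|h_i\|\ge1$, which their proof does not use.

**Proof of Proposition 5.** Let $n=100$ and $w=(x,y)$. Take $f_{i,I}=x^2/2$ for $i<n$ and $f_{n,I}=(x^2+y^2)/2$. Then $f_I=x^2/2+y^2/200$, Assumption 1 holds with $L=\mu=1$, and $\Delta=0$.

Let every sample be an outlier, with $f_i=1+100x^2$. Use the truncated kernel $\sigma_2(r)=\min\{r,2\}$ and

$$\zeta=\beta=1,\quad M=5,\quad \epsilon=\tfrac14,\quad \eta=\tfrac1{100},\quad w_0=\left(\tfrac1{100},10\right).$$

Condition (4) reads $\eta<\frac1{60}$ and is satisfied. At the points $(\pm\frac1{100},10)$ every loss is $1.01$ and every weight is $1$. Each step therefore changes the sign of $x$ and leaves $y$ fixed.

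We have $h_i=(199x,0)$ for $i<n$ and $h_n=(199x,-y)$. Along the run, $\|h_i\|\ge\max\{1,\|\nabla f_{i,I}\|\}$ and $\mathbb E_i\|h_i\|^2=1.99^2+1<M$. Moreover,

$$b_t^\top\nabla f_I(w_t)=199x^2-y^2/10^4=0.0099>0,$$

while $\delta_t>y^2/200=\frac12=2\epsilon$. ∎

## Appendix B. Proof of Lemma 6

Fix $i$ and put $G=f_I+\sum_{j\ne i}f_{j,I}$, so that $G+f_{i,I}=(n+1)f_I$. Alignment gives $\nabla G^\top\nabla f_I\ge\|\nabla f_I\|^2$, and hence $\|\nabla f_I\|\le\|\nabla G\|$.

The function $G$ is $nL$-smooth and bounded below. Along a minimizing sequence for $G$, inequality (3) gives $\nabla G\to0$. Then $\nabla f_I\to0$, and so $\nabla f_{i,I}=(n+1)\nabla f_I-\nabla G\to0$. By the PL inequality, the sequence also minimizes $f_{i,I}$. It minimizes both summands of $(n+1)f_I$, so $G^*+f_{i,I}^*=(n+1)f_I^*$. Since $G\ge G^*$, it follows that

$$0\le f_{i,I}-f_{i,I}^*\le(n+1)(f_I-f_I^*)\quad\text{on }\mathbb R^d.$$

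A minimizing sequence for $f_I$ thus minimizes every $f_{i,I}$, which gives $\Delta=0$. Applying (3) to each $f_{i,I}$ and averaging gives (5). ∎

## Appendix C. Proof of Theorem 7

Condition on $i_0,\dots,i_{t-1}$. Write $u_i=u_{i,t}$ and, evaluating everything at $w_t$,

$$e=f_I-f_I^*,\qquad g=\nabla f_I,\qquad g_i=\nabla f_{i,I},\qquad v_i=u_i(g_i+h_i).$$

Set $\kappa=0$ in part (i) and $\kappa=\lambda^2M/\beta$ in part (ii). In both cases $b_t^\top g\ge-\frac\beta4\|g\|^2-\kappa$. In part (i) this is (6). In part (ii) it holds because $\|b_t\|\le\lambda\sqrt M$ by Cauchy–Schwarz, and $\lambda\sqrt M\|g\|\le\frac\beta4\|g\|^2+\kappa$.

Since $u_i\ge\beta$ and $g_i^\top g\ge0$, and since $f_I$ is $\mu$-PL,

$$\mathbb E_i[v_i^\top g]\ \ge\ \beta\|g\|^2+b_t^\top g\ \ge\ \tfrac34\beta\|g\|^2-\kappa\ \ge\ \tfrac32\mu\beta e-\kappa. \tag{7}$$

The low signal-to-outlier condition gives $g_i^\top h_i\le\|h_i\|^2$ for every $i$. With $u_i\le1$ and (5), this yields

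$$\mathbb E_i\|v_i\|^2\ \le\ \mathbb E_i\|g_i\|^2+3\,\mathbb E_i\big[u_i^2\|h_i\|^2\big]\ \le\ 2Le+3\lambda M. \tag{8}$$

The average $f_I$ is $L$-smooth. Insert (7) and (8) into the smoothness inequality for the step $-\eta v_{i_t}$, take expectations, and use $\eta L^2\le\mu\beta$:

$$\delta_{t+1}\ \le\ \delta_t-\eta\left(\tfrac32\mu\beta\,\delta_t-\kappa\right)+\tfrac12L\eta^2\,(2L\delta_t+3\lambda M)\ \le\ (1-\rho)\,\delta_t+\rho R, \tag{9}$$

where

$$\rho=\frac{\eta\mu\beta}2\in(0,1),\qquad R=\frac{3L\eta\lambda M}{\mu\beta}+\frac{2\kappa}{\mu\beta}.$$

Hence $\delta_t\le R+(1-\rho)^t\delta_0$. The step-size condition makes the first term of $R$ strictly smaller than $\epsilon$, and both parts follow. ∎

**The variants in Remark 10.** For (a), replace (5) by $\mathbb E_i\|g_i\|^2\le2L(e+\Delta)$, which follows from (3) alone. This changes $3\lambda M$ to $3\lambda M+2L\Delta$ in (8), (9) and $R$. Alignment is then used only at $w_t$, in the first step of (7). That step is an identity when $u_i=\beta=1$.

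For (b), the lower bound in (7) improves to $2\mu\beta e$. The inequality $\|g_i+h_i\|^2\le\frac32\|g_i\|^2+3\|h_i\|^2$ holds for all vectors and replaces the upper bound in (8) by $3Le+3\lambda M$. Since $1-2\eta\mu\beta+\frac32\eta^2L^2\le1-\rho$, the final bound in (9) holds with $\kappa=0$. ∎
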